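\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\MC{\mathcal{C}}
\def\MR{\mathcal{R}}
\def\SP{\mathcal{S}^+}
\def\dd{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Equality between two penalized least squares estimators under data-dependent tuning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known conditions for the equality of generalized and ordinary ridge estimators keep the penalties fixed, although the tuning parameter is usually chosen from the data.
We determine when a penalized generalized least squares estimator equals a penalized ordinary least squares estimator whose tuning parameter may depend on the observation.
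The design matrix is arbitrary, and the penalties are powers of arbitrary seminorms.
Suppose that at least three dimensions are penalized.
First, the covariance matrices compatible with a given penalty are the positive definite members of a linear space.
Second, all solutions are given by an explicit formula.
They are analogues of $\ell_p$-sums over the eigenspaces of the covariance matrix, in which $1/p$ is replaced by an arbitrary measurable function from the spectral interval to $[0,1]$.
Only one constant function is compatible with a fixed tuning parameter.
It follows that, among norms, only those of ridge regression admit nontrivial equalities for a set of full-column-rank designs of positive measure.
\\
\\
\textbf{Keywords}: General linear model, Lasso, Regularization path, Ridge estimator, Veronese web\\
\textbf{Mathematics Subject Classification}: 62J05, 62J07, 52A21
\end{abstract}

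\section{Introduction}\label{sec:1}
For a Euclidean space $V$ with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, we write $\SP(V)$ for the set of symmetric positive definite operators on $V$.
We write $\MC(X)$ for the column space of a matrix $X$, and $\ker F$ for the null space of a seminorm $F$.
The subdifferential of a convex function is denoted by $\partial$ and is taken in the space on which the function is defined.
For a set $A$ of vectors, $\R_+A=\{ca: c>0,\ a\in A\}$.
Inequalities between vectors are componentwise, and ``a.e.'' refers to Lebesgue measure.

We work in the general linear model
\[
y=X\beta+\varepsilon,\quad \mathrm{E}[\varepsilon]=0,\quad \mathrm{Cov}(\varepsilon)=\sigma^2\Omega,
\]
where $\Omega\in\SP(\R^n)$ and $X$ is an $n\times k$ matrix of any rank; the case $k>n$ is allowed.
Fix $q\ge1$.
For $\Phi\in\{\Omega,I\}$, a seminorm $f$ on $\R^k$ and $\lambda>0$, let
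\[
\hat\beta_\lambda(\Phi,f)\in\operatorname*{arg\,min}_{b\in\R^k}\Big\{\frac12(y-Xb)^\top\Phi^{-1}(y-Xb)+\frac{\lambda}{q}f(b)^q\Big\}.
\]
The choice $f=0$ gives least squares estimators, and $q=2$ with $f(b)^2=b^\top Kb$ gives general ridge estimators.
The lasso, its group and generalized versions, SLOPE, convex bridge regression and nuclear norm regression are also of this form.
The vector $X\hat\beta_\lambda(\Phi,f)$ is always unique, so we compare estimators through it.
When $X$ has full column rank, this is the same as comparing the estimators themselves.

It is a classical problem to decide when $\Omega$ can be removed from the loss without changing the estimator.
For $f=0$, the work of \cite{A48}, \cite{R67}, \cite{Z67} and \cite{K68} led to the criterion
\begin{equation}\label{Kcond}
\MC(\Omega X)=\MC(X);
\end{equation}
see \cite{PS89} for its history.
For general ridge estimators with matrices $K_1$ (under $\Omega$) and $K_2$ (under $I$), and $X$ of full column rank, the problem was solved by \cite{TK20}.
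\cite{MT25} put the criterion in the form
\begin{equation}\label{MTcond}
X=\Omega XB,\quad K_1=K_2B\quad\mbox{for some matrix }B,
\end{equation}
and also treated residual sums of squares.
\cite{M26} obtained a commutativity criterion, together with conditions that are free of an unknown spatial parameter.

These results concern linear estimators with fixed penalties.
In applications a penalty is specified only up to its tuning parameter, which is selected after $y$ is observed.
Given seminorms $f$ and $g$, we therefore study the following property:
\begin{equation}\label{E}
\mbox{for every }y\in\R^n\mbox{ there is }\lambda=\lambda(y)>0\mbox{ such that }X\hat\beta_1(\Omega,f)=X\hat\beta_\lambda(I,g).
\end{equation}
Like $K_2$ in \eqref{MTcond}, both $g$ and $\lambda(\cdot)$ may depend on $X$ and $\Omega$.
We shall see that \eqref{E} holds exactly when the two regularization paths coincide as sets for every $y$.
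Every tuning rule on one side is then matched by a tuning rule on the other.
A notion of this kind was called weak equivalence by \cite{AK14}.

Section~\ref{sec:2} reduces \eqref{E} to a relation between two norms on the penalized part $V$ of $\MC(X)$.
In Section~\ref{sec:3} we prove that, if $\dim V\ge3$, the covariance matrices compatible with a given norm are described by linear equations, as they are in \eqref{Kcond}.
The case $\dim V=2$ is settled there as well.
In Section~\ref{sec:4} we find all solutions with $\dim V\ge3$.
Let $\omega_1<\dots<\omega_m$ be the distinct eigenvalues of $\Omega$ on $V$.
A solution consists, up to a constant factor, of an arbitrary norm on each eigenspace and an arbitrary measurable function
\[
\theta:[\omega_1,\omega_m]\to[0,1].
\]
The constant $\theta=1/p$ combines the eigenspaces by an $\ell_p$-sum, and \eqref{MTcond} belongs to $\theta=1/2$.
Nonconstant functions produce penalties that are not separable over the eigenspaces; Section~\ref{sec:5} exhibits a lasso of this kind.
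The classification also yields a characterization of ridge penalties and a criterion for models with unknown variance components.

The closest mathematical work comes from another field.
For smooth functions and a diagonal matrix with distinct entries, the relation \eqref{partner} below describes a Veronese web \citep{GZ91}.
\citet[Theorem~0.3]{Z00} showed in dimension three that, locally and where no partial derivative vanishes, it is a B\"acklund transformation of the equation now called the dispersionless Hirota equation.
In particular, one solution generates a one-parameter family; see \cite{P02} for higher dimensions.
This is the local, smooth precursor of Section~\ref{sec:3}.
Our problem requires global convex solutions, without smoothness or nondegeneracy and with multiple eigenvalues.
We also use Jacobi's elliptic coordinates, and the factorization of \cite{L69} in the variational form developed by \cite{G81} and \cite{K92}.
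To our knowledge, the resulting family of norms and the classification are new.

\section{Preliminaries}\label{sec:2}
This section contains the reduction of \eqref{E} and the construction of the norms that will solve it.

Let $F$ and $G$ be norms on a Euclidean space $V$, and let $\Phi\in\SP(V)$.
We call $F$ a \emph{$\Phi$-partner} of $G$ if
\begin{equation}\label{partner}
\R_+\Phi\,\partial F(x)=\R_+\partial G(x)\quad\mbox{for all }x\ne0 .
\end{equation}

\begin{lem}\label{basic}
(i) If $\Phi\nabla F\in\R_+\nabla G$ a.e., then $F$ is a $\Phi$-partner of $G$.\\
(ii) A $\Phi$-partner of $G$ is unique up to a positive factor. In particular, it is a multiple of $G$ if $\Phi$ is scalar.\\
(iii) The relation \eqref{partner} is inherited by restrictions to $\Phi$-invariant subspaces.
\end{lem}

\begin{proof}
(i) The subdifferential at $x$ is the convex hull of the limits of gradients along sequences that tend to $x$ and avoid a prescribed null set \citep[Theorem~2.5.1]{C83}.
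The gradients of a norm are bounded and bounded away from zero.
Hence the limits of $\Phi\nabla F$ and those of $\nabla G$ generate the same rays.

(ii) Euler's identity gives $\nabla\log F=\Phi^{-1}\nabla G/\ip{\Phi^{-1}\nabla G}{x}$ a.e.
If $\dim V\ge2$, then $V\setminus\{0\}$ is connected and the claim follows. Otherwise it is trivial.

(iii) The subdifferential of a restriction is the orthogonal projection of the subdifferential, and this projection commutes with $\Phi$.
\end{proof}

Put $L=\MC(X)$.
The penalties act on fitted vectors through the seminorms
\[
F(x)=\min\{f(b):Xb=x\},\quad G(x)=\min\{g(b):Xb=x\},\quad x\in L.
\]
Let $V$ be the orthogonal complement of $\ker F$ in $L$, and let $d=\dim V$.

\begin{prop}\label{red}
The property \eqref{E} holds if and only if
\begin{equation}\label{inv}
\MC(\Omega X)=\MC(X),\quad \ker F=\ker G,\quad \Omega V=V,
\end{equation}
and $F|_V$ is an $\Omega|_V$-partner of $G|_V$.
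In that case,
$\{X\hat\beta_\lambda(\Omega,f):\lambda>0\}=\{X\hat\beta_\lambda(I,g):\lambda>0\}$ for every $y$.
\end{prop}

\begin{proof}
Write $\tilde F=F^q/q$ and $\tilde G=G^q/q$.
For $x\in L$, we have $X\hat\beta_\lambda(\Phi,f)=x$ if and only if $y-x\in\Phi(\lambda\,\partial\tilde F(x)+L^\perp)$.
Thus \eqref{E} means that
\begin{equation}\label{incl}
\Omega(\R_+\partial\tilde F(x)+L^\perp)\subset\R_+\partial\tilde G(x)+L^\perp\quad\mbox{for all }x\in L,
\end{equation}
and the paths coincide if equality holds in \eqref{incl}.

Assume \eqref{incl}.
At a point where $\tilde G$ is differentiable, the projection of the right-hand side onto $L$ contains no line.
Therefore $\Omega L^\perp\subset L^\perp$, and so $\Omega L=L$ and $\Omega\,\partial\tilde F(x)\subset\R_+\partial\tilde G(x)$.
If $F(x)=0$, this gives $0\in\partial\tilde G(x)$. Hence $\ker F\subset\ker G$.
The gradients of $\tilde F$ over any set of full measure span $V$, because $F$ is constant along a direction orthogonal to all of them.
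The corresponding statement holds for $\tilde G$.
Consequently $\Omega V$ is the orthogonal complement of $\ker G$ in $L$.
Comparing dimensions proves \eqref{inv}, and Lemma~\ref{basic}(i) gives the partner relation.

Conversely, these conditions give equality in \eqref{incl} for $x\notin\ker F$ by the chain rule.
For $x\in\ker F$, both $\R_+\partial\tilde F(x)$ and $\R_+\partial\tilde G(x)$ equal $\{0\}$ if $q>1$, and both equal $V$ if $q=1$.
\end{proof}

\begin{rem}\label{convexg}
Let $f$ be a norm and $\mathrm{rank}(X)=k\ge2$.
Then nothing is gained by replacing $g^q/q$ in \eqref{E} with an arbitrary finite convex function.
Indeed, let $\tilde G$ be the corresponding function on $L$.
As above, $\Omega L=L$ and $\Omega\,\partial\tilde F\subset\R_+\partial\tilde G$, so $0$ minimizes $\tilde G$.
Near any $x\ne0$, the function $\tilde G$ is nonincreasing in all directions close to $-\Omega^{-1}x$.
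If $x$ were a minimizer, $\tilde G$ would be constant on an open set, whereas $\nabla\tilde G\ne0$ a.e.
Hence the set $\{\tilde G\le c\}$ is compact for $c>\tilde G(0)$.
Its gauge $G$ satisfies $\Omega\,\partial F\subset\R_+\partial G$ on its boundary, and by homogeneity on $L\setminus\{0\}$.
Thus $\nabla\log G=\Omega\nabla F/\ip{\Omega\nabla F}{x}$ a.e., so $G$ is even and, up to a factor, independent of $c$.
In other words, $\tilde G$ is an increasing function of a norm that has $F$ as a partner.
\end{rem}

We turn to the construction.
Fix $0<\omega_1<\dots<\omega_m$ and put $T=\prod_{j=1}^{m-1}(\omega_j,\omega_{j+1})$.
For $t\in T$, define $u(t)\in\R^m$ by the partial fraction expansion
\begin{equation}\label{jacobi}
\sum_{i=1}^m\frac{u_i(t)}{z-\omega_i}=\frac{\prod_{j=1}^{m-1}(z-t_j)}{\prod_{i=1}^m(z-\omega_i)},
\quad\mbox{that is,}\quad
u_i(t)=\frac{\prod_j(\omega_i-t_j)}{\prod_{l\ne i}(\omega_i-\omega_l)}.
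\end{equation}
For positive weights $w_i$, the function $\sum_iw_i/(z-\omega_i)$ decreases from $+\infty$ to $-\infty$ on each $(\omega_j,\omega_{j+1})$, with nonzero derivative.
Hence $u$ is a diffeomorphism from $T$ onto the open simplex $\Sigma=\{w>0:\sum_iw_i=1\}$.
For a measurable $\theta:[\omega_1,\omega_m]\to[0,1]$, put
\begin{align*}
\xi_i^\theta(t)&=\exp\Big\{-\sum_{j<i}\int_{\omega_j}^{t_j}\frac{\theta(\omega)}{\omega_i-\omega}\,\dd\omega-\sum_{j\ge i}\int_{t_j}^{\omega_{j+1}}\frac{\theta(\omega)}{\omega-\omega_i}\,\dd\omega\Big\},\\
\rho^\theta(t)&=\exp\Big\{\sum_j\int_{\omega_j}^{t_j}\frac{\theta(\omega)}{\omega}\,\dd\omega\Big\}.
\end{align*}
Direct integration, together with \eqref{jacobi} at $z=0$, gives
\begin{equation}\label{prod}
\xi_i^\theta\xi_i^{1-\theta}=u_i,\quad u_i\le\xi_i^\theta\le1,\quad
\rho^\theta\rho^{1-\theta}=\omega_m\sum_i\frac{u_i}{\omega_i},\quad 1\le\rho^\theta\le\frac{\omega_m}{\omega_1}.
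\end{equation}
Define two norms on $\R^m$ by
\begin{equation}\label{NM}
N_\theta(s)=\sup_{t\in T}\sum_i\xi_i^{1-\theta}(t)|s_i|,\qquad
M_\theta(s)=\sup_{t\in T}\frac{\omega_m}{\rho^{1-\theta}(t)}\sum_i\frac{\xi_i^{1-\theta}(t)}{\omega_i}|s_i|.
\end{equation}
Both are nondecreasing in each $|s_i|$, and $N_\theta$ equals one on the standard basis vectors.
For $m=1$ both are $|s|$.
If $\theta=1/p$ is constant, H\"older's inequality gives
\begin{equation}\label{lp}
N_\theta(s)=\Big(\sum_i|s_i|^p\Big)^{1/p},\qquad M_\theta(s)=\Big(\sum_i\frac{\omega_m}{\omega_i}|s_i|^p\Big)^{1/p},
\end{equation}
where both are $\max_i|s_i|$ for $p=\infty$.

\begin{lem}\label{holder}
(i) We have $N_\theta(\xi^\theta(t))=1$ and $M_\theta(\xi^\theta(t))=\rho^\theta(t)$, and both suprema are attained at $t$.\\
(ii) For every $s>0$ there are $\xi$ in the closure of $\xi^\theta(T)$, a vector $\eta\ge0$ and a number $\kappa>0$ such that
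\[
s\le N_\theta(s)\,\xi,\qquad \eta\in\partial N_\theta(s),\qquad (\kappa\eta_i/\omega_i)_i\in\partial M_\theta(s).
\]
\end{lem}

\begin{proof}
(i) Let $w\in\Sigma$.
The functions $\sum_iw_i\log\xi_i^\theta$ and $\sum_iw_i\log(\xi_i^\theta/\rho^\theta)$ are sums of locally Lipschitz functions of the single variables $t_j$.
Their derivatives in $t_j$ are, respectively,
\[
\theta(t_j)\sum_i\frac{w_i}{t_j-\omega_i}\quad\mbox{and}\quad\frac{\theta(t_j)}{t_j}\sum_i\frac{w_i\omega_i}{t_j-\omega_i}.
\]
Hence, whatever $\theta$ is, the first function is maximal where $u=w$, and the second where $u_i$ is proportional to $w_i\omega_i$.
For $t,t'\in T$, consider either of the sums
\[
\sum_i\xi_i^\theta(t)\xi_i^{1-\theta}(t'),\qquad
\sum_i\frac{\omega_m}{\omega_i}\,\frac{\xi_i^\theta(t)}{\rho^\theta(t)}\,\frac{\xi_i^{1-\theta}(t')}{\rho^{1-\theta}(t')}.
\]
Call it $S$, and write its terms as $Sw_i$ with $w\in\Sigma$.
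Moving both $t$ and $t'$ to the corresponding maximizer does not decrease the $w$-weighted sum of the logarithms of the terms.
By \eqref{prod}, it turns the $i$th term into $w_i$.
Thus $\sum_iw_i\log(Sw_i)\le\sum_iw_i\log w_i$, and $S\le1$.
Since $S=1$ for $t=t'$, assertion (i) follows.

(ii) The function $\mathcal E(w)=\sup_t\sum_iw_i\log\xi_i^\theta(t)$ is finite, convex and lower semicontinuous on the closed simplex.
At $w=u(t)$ it has the subgradient $(\log\xi_i^\theta(t))_i$, which is continuous in $w$. So $\mathcal E$ is differentiable on $\Sigma$.
For $\tau>0$, minimize
\[
\mathcal E(w)+\tau\sum_iw_i\log w_i-\sum_iw_i\log s_i
\]
over the closed simplex.
The middle term has inward derivative $-\infty$ on the boundary, so the minimizer is $u(t)$ for some $t\in T$.
The first-order condition reads $s_i=c_\tau\xi_i^\theta(t)u_i(t)^\tau$ for some $c_\tau>0$.
Therefore
\[
s\le c_\tau\xi^\theta(t),\qquad s_i\xi_i^{1-\theta}(t)=c_\tau u_i(t)^{1+\tau},\qquad c_\tau\le m^\tau\sum_is_i.
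\]
Along a sequence $\tau\to0$, the quantities $c_\tau$, $\xi^\theta$, $\xi^{1-\theta}$ and $\omega_m/\rho^{1-\theta}$ converge to some $c$, $\xi$, $\eta$ and $\kappa$.
The limits satisfy $s\le c\xi$ and $s_i\eta_i=c\xi_i\eta_i$.
By (i),
\begin{align*}
N_\theta(s)&\le cN_\theta(\xi)=c=\sum_is_i\eta_i\le N_\theta(s),\\
M_\theta(s)&\le cM_\theta(\xi)=c\kappa\sum_i\frac{\xi_i\eta_i}{\omega_i}=\kappa\sum_i\frac{s_i\eta_i}{\omega_i}\le M_\theta(s).
\end{align*}
By \eqref{NM}, the vectors $\eta$ and $(\kappa\eta_i/\omega_i)_i$ lie in the respective dual unit balls. They are therefore subgradients at $s$.
\end{proof}

\section{Covariance structure associated with a given penalty}\label{sec:3}
In this section $G$ is a fixed norm on a Euclidean space $V$ of dimension $d\ge2$.
We study the set
\[
\MR(G)=\{\Phi\in\SP(V): G\mbox{ has a }\Phi\mbox{-partner}\}.
\]

To handle nonsmooth norms, we use the parametrization of \cite{M62} and \cite{M65}.
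For $v\in V$, let $x(v)$ minimize $\|v-x\|^2+G(x)^2$, and put $r(v)=v-x(v)$.
Then $v\mapsto(x,r)$ is a bijection from $V^\circ=V\setminus\{0\}$ onto
\[
\{(x,r):x\ne0,\ r\in G(x)\partial G(x)\}.
\]
The maps $x$ and $r$ are Lipschitz, odd and homogeneous of degree one, and their fibres are convex.
The map $x$ is proper and is the gradient of a convex function. Its Jacobian $J$ is thus symmetric and positive semidefinite a.e.

We call $\Phi\in\SP(V)$ \emph{transversal} if $\ip{\Phi^{-1}r}{x}>0$ on $V^\circ$.
By homogeneity and compactness, this is an open condition on $\Phi$.
For such $\Phi$, define a locally Lipschitz map and a one-form on $V^\circ$ by
\[
a=\frac{\Phi^{-1}r}{\ip{\Phi^{-1}r}{x}},\qquad\alpha_\Phi=\ip{a}{\dd x}.
\]
In the sense of distributions, $\dd\alpha_\Phi$ is the locally bounded form $\sum_i\dd a_i\wedge\dd x_i$.

\begin{lem}\label{exact}
We have $\Phi\in\MR(G)$ if and only if $\Phi$ is transversal and $\alpha_\Phi=\dd\ell$ for a locally Lipschitz function $\ell$ on $V^\circ$.
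\end{lem}

\begin{proof}
Let $F$ be a partner.
Then $\Phi$ is transversal and $F(x(v))a(v)\in\partial F(x(v))$.
Hence $F(x(v'))\ge F(x(v))\ip{a(v)}{x(v')}$, with equality at $v'=v$.
Differentiating at $v'=v$ gives $\dd\log(F\circ x)=\alpha_\Phi$ a.e.

Conversely, let $\alpha_\Phi=\dd\ell$.
The increment of $\ell$ along \emph{every} segment in $V^\circ$ is the Stieltjes integral $\int\ip{a}{\dd x}$.
Indeed, this holds for almost every small translate of the segment by Fubini's theorem, and both sides are continuous under translation.
It follows that:
\begin{itemize}
\item[(a)] $\ell$ is constant on each fibre of $x$;
\item[(b)] $\ell-\log\ip{\Phi^{-1}r}{x}$ is constant on each fibre of $r$;
\item[(c)] $\ell(cv)=\ell(v)+\log c$ for $c>0$.
\end{itemize}
Moreover, $\ell(-v)-\ell(v)$ is constant and odd, hence zero.
Thus $\ell=\log(F\circ x)$ for a positive, even and homogeneous function $F$ on $V^\circ$.
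It is continuous because $x$ is proper. We set $F(0)=0$.

Next we compute the gradient of $F$.
A point where $G$ is differentiable has exactly one preimage under $x$.
Let $\psi$ be a smooth vector field with compact support in $V^\circ$.
The area formula and the Piola identity $\operatorname{div}\{\operatorname{adj}(J)\,\psi\circ x\}=\det J\,(\operatorname{div}\psi)\circ x$, valid weakly for Lipschitz maps, give
\begin{align*}
\int\log F\,\operatorname{div}\psi&=\int\ell\,\det J\,(\operatorname{div}\psi)\circ x\\
&=-\int\ip{J^\top a}{\operatorname{adj}(J)\,\psi\circ x}=-\int\ip{a}{\psi\circ x}\det J.
\end{align*}
By the area formula again, $F$ is locally Lipschitz on $V^\circ$ and
\begin{equation}\label{gradF}
\nabla\log F(x)=\frac{\Phi^{-1}\nabla G(x)}{\ip{\Phi^{-1}\nabla G(x)}{x}}\quad\mbox{for a.e. }x.
\end{equation}

It remains to prove convexity.
Take $x_0$ with $G(x_0)=1$ and $r_0\in\partial G(x_0)$, and put $\eta=\Phi^{-1}r_0$.
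Let $x_1$, normalized by $G(x_1)=1$, maximize $\ip{\eta}{x}/F(x)$ on $V^\circ$. The maximum is positive.
We claim that $\eta/\ip{\eta}{x_1}$ belongs to the compact convex set
\[
\{\Phi^{-1}r/\ip{\Phi^{-1}r}{x_1}:r\in\partial G(x_1)\}.
\]
Otherwise choose a strictly separating direction.
By \eqref{gradF} and the upper semicontinuity of $\partial G$, the derivative of $\log\ip{\eta}{x}-\log F(x)$ in that direction exceeds a positive constant a.e.\ near $x_1$. This contradicts maximality.

Hence $r_0\in\R_+\partial G(x_1)$.
All subgradients of $G$ at nonzero points have dual norm one, so $r_0\in\partial G(x_1)$.
The points $x_0+r_0$ and $x_1+r_0$ then lie in the same fibre of $r$, and (b) shows that $x_0$ is also a maximizer.
Thus $F(x)\ge F(x_0)\ip{\eta}{x}/\ip{\eta}{x_0}$ for all $x$, with equality on the ray through $x_0$.
Therefore $F$ is a supremum of linear functions, and so it is a norm.
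It is a partner by \eqref{gradF} and Lemma~\ref{basic}(i).
\end{proof}

Although $\alpha_\Phi$ is not linear in $\Phi$, its closedness is a linear condition.
The proof uses the operator that relates two symplectic forms, a standard device in bi-Hamiltonian geometry.

\begin{lem}\label{linear}
There is a linear space $\mathcal A$ of symmetric operators such that a transversal $\Phi$ satisfies $\dd\alpha_\Phi=0$ if and only if $\Phi\in\mathcal A$.
If $d=2$, then $\mathcal A$ contains all symmetric operators.
\end{lem}

\begin{proof}
Since $G$ is its own $I$-partner, $\dd\alpha_I=0$.
Fix a point $v$ at which $J$ exists and is symmetric, and at which $\dd\alpha_I$ vanishes.
Let $Y=r^\perp$, and let $\Pi$ be the projection onto $Y$ along $x$.
Equip $Y\times Y^*$ with the symplectic form $[(b,\phi),(b',\phi')]=\phi(b')-\phi'(b)$.
For $h\in V$, put
\[
\dot x=Jh,\qquad\dot r=h-Jh,\qquad\zeta_h=(\Pi\dot x,\ip{\dot r}{\cdot}|_Y),
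\]
and let $\Lambda=\{\zeta_h:h\in V\}$.
For a symmetric $\Phi$, let $A_\Phi=\Pi\Phi|_Y$ and $\hat A_\Phi=A_\Phi\times A_\Phi^*$.
These operators depend linearly on $\Phi$.

Let $\Phi$ be transversal. Put $\delta=\ip{\Phi^{-1}r}{x}$ and $Q=\Phi^{-1}-\delta^{-1}\Phi^{-1}xr^\top\Phi^{-1}$.
Then $r^\top Q=0$ and $\Pi\Phi Q=\Pi$. Hence $A_\Phi$ is invertible and $Q=A_\Phi^{-1}\Pi$.
With primes referring to a second direction $h'$, differentiation of $a$ gives
\[
\ip{\dot a}{\dot x'}=\delta^{-1}\ip{\dot r}{Q\dot x'}-\ip{a}{\dot x}\ip{a}{\dot x'}.
\]
Consequently,
\begin{equation}\label{symp}
\delta\,\dd\alpha_\Phi(h,h')=\ip{\dot r}{Q\dot x'}-\ip{\dot r'}{Q\dot x}=[\hat A_\Phi^{-1}\zeta_h,\zeta_{h'}].
\end{equation}
The case $\Phi=I$ shows that $\Lambda$ is isotropic.

If $\zeta_h=0$, then $\dot x=cx$ and $\dot r=c'r$ for some $c,c'$.
Euler's identity $Jv=x$ and the symmetry of $J$ give $\ip{v}{\dot x}=\ip{x}{h}$, that is, $\ip{r}{\dot x}=\ip{x}{\dot r}$.
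Hence $c=c'$ and $h=cv$.
It follows that $\dim\Lambda\ge d-1$, so $\Lambda$ is its own symplectic complement.

By \eqref{symp}, $\dd\alpha_\Phi$ vanishes at $v$ if and only if $\hat A_\Phi^{-1}\Lambda\subset\Lambda$, or equivalently $\hat A_\Phi\Lambda\subset\Lambda$.
Let $\mathcal A$ be the linear space of symmetric $\Phi$ for which the last inclusion holds at a.e.\ $v$.
If $d=2$, then $Y$ is a line and $\hat A_\Phi$ is scalar, so the inclusion is automatic.
\end{proof}

We can now state our first main result.

\begin{thm}\label{thm1}
The set $\MR(G)$ is closed in $\SP(V)$, and the following hold.\\
(i) If $d\ge3$, then $\MR(G)=\mathcal A\cap\SP(V)$. In particular, every positive definite linear combination of members of $\MR(G)$ belongs to $\MR(G)$.\\
(ii) If $d=2$, then $\Phi\in\MR(G)$ if and only if $\Phi$ is transversal and $\oint\alpha_\Phi=0$, where the integral is taken around a square centred at the origin.
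\end{thm}

\begin{proof}
Let $\Phi_l\in\MR(G)$ converge to $\Phi\in\SP(V)$.
Normalize partners $F_l$ to have maximum one on the Euclidean unit sphere.
A subsequence converges locally uniformly to a nonzero seminorm $F$.
For a.e.\ $x$, we have $F(x)>0$ and both $F$ and $G$ are differentiable at $x$.
At such a point, subgradients of $F_l$ are positive multiples of $\Phi_l^{-1}\nabla G(x)$ and converge to $\nabla F(x)\ne0$.
Thus $\Phi\nabla F\in\R_+\nabla G$ a.e.
The gradients of $F$ therefore span $V$, so $F$ is a norm.
Lemma~\ref{basic}(i) gives $\Phi\in\MR(G)$.

If $d\ge3$, then $V^\circ$ is simply connected.
By Lemmas~\ref{exact} and \ref{linear}, $\MR(G)$ consists of the transversal members of $\mathcal A\cap\SP(V)$.
It is thus both open and closed in this convex set, and it contains $I$. This proves (i).

If $d=2$, the form $\alpha_\Phi$ is always closed, and it is exact precisely when its period vanishes. This proves (ii).
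\end{proof}

Part (i) allows us to subtract a multiple of the identity until the covariance matrix becomes singular.
This has a strong consequence for the shape of $G$.

\begin{cor}\label{contract}
Let $d\ge3$, and let $W\in\MR(G)$ have distinct eigenvalues $\omega_1<\dots<\omega_m$, with eigenspaces $E_i$ and orthogonal projections $P_i$.
For every $z<\omega_1$, the norm $G$ has a $(W-zI)$-partner $F_z$.
Moreover,
\[
G(P_ix)\le G(x)\quad\mbox{and}\quad F_z(P_ix)\le F_z(x)\quad\mbox{for all }i\mbox{ and }x\in V.
\]
\end{cor}

\begin{proof}
The first assertion follows from Theorem~\ref{thm1}(i).
Let $U=E_i\oplus\dots\oplus E_j$ with $i<j$.
We claim that $\MR(G|_U)$ contains every linear combination of $I$ and $W|_U$ that is positive definite on $U$.
If $\dim U\ge3$, this follows from Lemma~\ref{basic}(iii) and Theorem~\ref{thm1}(i).

If $\dim U=2$, these operators are the positive multiples of $\Phi_\tau=\tau P_i+(1-\tau)P_j$, $0<\tau<1$.
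Restricting the norms $F_z$ to $U$ shows that $\Phi_\tau\in\MR(G|_U)$ on a nondegenerate interval of $\tau$.
Take a maximal such interval, and suppose that it has an endpoint $\tau_0\in(0,1)$.
By closedness, $\Phi_{\tau_0}\in\MR(G|_U)$, so $\Phi_\tau$ is transversal near $\tau_0$.
The period $\oint\alpha_{\Phi_\tau}$ is analytic there and vanishes on one side of $\tau_0$, hence on both.
By Theorem~\ref{thm1}(ii), this contradicts maximality. The claim follows.

Now let $0\ne x\in U$ and $r\in\partial(G|_U)(x)$.
Transversality gives
\[
\sum_{l=i}^j\frac{\ip{r}{P_lx}}{|\omega_l-z'|}>0\quad\mbox{for all }z'\notin[\omega_i,\omega_j].
\]
Letting $z'$ tend to either endpoint yields $\ip{r}{P_ix}\ge0$ and $\ip{r}{P_jx}\ge0$.
Subgradients of $F_z|_U$ differ from those of $G|_U$ by a positive factor on each eigenspace, so they satisfy the same inequalities.
Hence shrinking the first or the last component of $x\in U$ to zero increases neither norm.
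Starting from $U=V$, we can delete in this way all components but any prescribed one.
\end{proof}

\section{Equality between two penalized estimators}\label{sec:4}
We return to the seminorms $F$, $G$ and the space $V$ of Proposition~\ref{red}.
Under \eqref{inv}, let $\omega_i$, $E_i$ and $P_i$ refer to $W=\Omega|_V$.
If $d\le1$, then \eqref{inv} alone is equivalent to \eqref{E}.
If $d=2$, Theorem~\ref{thm1}(ii) decides whether a partner exists, and \eqref{gradF} determines it.
Our second and principal result covers all remaining cases.

\begin{thm}\label{thm2}
Let $d\ge3$.
The property \eqref{E} holds if and only if \eqref{inv} holds and there are $c>0$, norms $\nu_i$ on $E_i$ and a measurable function $\theta:[\omega_1,\omega_m]\to[0,1]$ such that, for all $x\in V$,
\begin{equation}\label{form}
\begin{split}
F(x)&=c\,M_\theta\big(\nu_1(P_1x),\dots,\nu_m(P_mx)\big),\\
G(x)&=N_\theta\big(\nu_1(P_1x),\dots,\nu_m(P_mx)\big).
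\end{split}
\end{equation}
The function $\theta$ is unique up to a null set.
\end{thm}

\begin{proof}
By Proposition~\ref{red}, we have to show that $F$ is a $W$-partner of $G$ on $V$ if and only if \eqref{form} holds.
For $m=1$ this is Lemma~\ref{basic}(ii), so let $m\ge2$.

Assume \eqref{form}.
Let $x$ be such that all $s_i=\nu_i(P_ix)$ are positive.
Take $r_i\in\partial\nu_i(P_ix)$, and take $\eta$, $\kappa$ from Lemma~\ref{holder}(ii).
Then
\[
\sum_i\eta_ir_i\in\partial G(x),\qquad c\kappa\sum_i\frac{\eta_i}{\omega_i}r_i\in\partial F(x).
\]
Thus $W\nabla F\in\R_+\nabla G$ a.e., and Lemma~\ref{basic}(i) applies.

Conversely, let $F$ be a $W$-partner of $G$, and let $F_z$, $z<\omega_1$, be as in Corollary~\ref{contract}.

\smallskip
\emph{Step 1: coordinates on a section.}
Choose $v_i\in E_i$ with $G(v_i)=1$.
For $s\in\R^m$, put $\bar G(s)=G(\sum_is_iv_i)$ and $\bar F_z(s)=F_z(\sum_is_iv_i)$.
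For $t\in T$, let $s=s(t)$ be the unique maximizer of $\sum_iu_i(t)\log s_i$ over $\{s>0:\bar G(s)\le1\}$, and put $\eta_i=u_i/s_i$.
Optimality gives $\bar G(s)=1$ and $\eta\in\partial\bar G(s)$.

The subgradients of $\bar G$ are the vectors $(\ip{r}{v_i})_i$, where $r$ is a subgradient of $G$, and likewise for $\bar F_z$.
The partner relation and Euler's identity therefore show that the vector $\pi$ with
\begin{equation}\label{pi}
\pi_i=\bar F_z(s)\,\frac{\eta_i/(\omega_i-z)}{\sum_lu_l/(\omega_l-z)}
\end{equation}
belongs to $\partial\bar F_z(s)$.
We have $\eta_i\le G(v_i)=1$, and $s_i\le1$ by Corollary~\ref{contract}. Hence
\begin{equation}\label{sandwich}
u_i\le s_i\le1.
\end{equation}
For two points $t,t'\in T$, the monotonicity inequality $\ip{s-s'}{\eta-\eta'}\ge0$ reads
\[
\sum_i\frac{u_i(s_i-s_i')^2}{s_is_i'}\le\sum_i\frac{(s_i-s_i')(u_i-u_i')}{s_i'}.
\]
Together with \eqref{sandwich}, this shows that $s$ is locally Lipschitz on $T$.

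\smallskip
\emph{Step 2: separation of variables.}
Differentiate $\bar G(s(t))=1$ and $\bar F_z(s(t))$ by means of the subgradients $\eta$ and $\pi$, as in the first part of the proof of Lemma~\ref{exact}.
Almost everywhere on $T$, we obtain $\sum_iu_i\,\dd\log s_i=0$ and
\[
\dd\log\bar F_z(s)=\frac{\sum_i(z-\omega_i)^{-1}u_i\,\dd\log s_i}{\sum_i(z-\omega_i)^{-1}u_i}.
\]
The right-hand side is a rational function of $z$.
It vanishes at infinity, and its value at $z=\omega_i$ is $\dd\log s_i$.
By \eqref{jacobi}, its only possible poles are simple ones at $t_1,\dots,t_{m-1}$.
Hence
\begin{equation}\label{poles}
\dd\log\bar F_z(s)=\sum_j\frac{\gamma_j}{t_j-z},\qquad\dd\log s_i=\sum_j\frac{\gamma_j}{t_j-\omega_i}.
\end{equation}
Here each one-form $\gamma_j$ is a combination of the forms $\dd\log s_i$ with smooth coefficients independent of $z$.
In particular, the distribution $\dd\gamma_j$ is locally bounded.
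Applying $\dd$ to the first identity in \eqref{poles} gives
\[
\sum_j\Big\{\frac{\dd\gamma_j}{t_j-z}-\frac{\dd t_j\wedge\gamma_j}{(t_j-z)^2}\Big\}=0
\]
a.e., simultaneously for all rational $z<\omega_1$.
The $t_j$ are distinct, so uniqueness of partial fractions yields $\dd t_j\wedge\gamma_j=0$ and $\dd\gamma_j=0$.
The first equation says that $\gamma_j$ is a multiple of $\dd t_j$.
Since $T$ is a box, the second says that the coefficient depends only on $t_j$.
The $t_j$ range over disjoint intervals, so we may write
\[
\gamma_j=\theta(t_j)\,\dd t_j
\]
with a single measurable function $\theta$.

By \eqref{jacobi}, $\partial\log u_i/\partial t_j=1/(t_j-\omega_i)$.
Hence \eqref{poles} gives $\partial\log\eta_i/\partial t_j=(1-\theta(t_j))/(t_j-\omega_i)$.
Monotonicity now implies that, a.e.,
\[
0\le\Big\langle\frac{\partial s}{\partial t_j},\frac{\partial\eta}{\partial t_j}\Big\rangle=\theta(t_j)\{1-\theta(t_j)\}\sum_i\frac{u_i}{(t_j-\omega_i)^2}.
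\]
Thus $0\le\theta\le1$ a.e.
By \eqref{poles}, the ratio $s_i/\xi_i^\theta$ is constant.
Both $s_i$ and $\xi_i^\theta$ lie in $[u_i,1]$, and $\sup_Tu_i=1$.
Therefore
\begin{equation}\label{ident}
s(t)=\xi^\theta(t),\qquad\eta(t)=\xi^{1-\theta}(t).
\end{equation}

\smallskip
\emph{Step 3: independence of the section.}
Integrating \eqref{poles}, we find a constant $C_z>0$ such that
\[
\bar F_z(s(t))=C_z\exp\Big\{\sum_j\int_{\omega_j}^{t_j}\frac{\theta(\omega)}{\omega-z}\,\dd\omega\Big\}.
\]
Since $\pi$ is a subgradient, Corollary~\ref{contract} gives $\pi_i\le F_z(v_i)\le\bar F_z(s)/s_i$.
Let $t_j\to\omega_j$ for $j<i$ and $t_j\to\omega_{j+1}$ for $j\ge i$.
Then $u_i$, $s_i$ and $\eta_i$ tend to one.
By \eqref{pi}, both bounds tend to the limit of $\bar F_z(s(t))$.
Consequently,
\begin{equation}\label{cauchy}
\log\frac{F_z(v_i)}{F_z(v_j)}=\int_{\omega_i}^{\omega_j}\frac{\theta(\omega)}{\omega-z}\,\dd\omega,\qquad i<j,\quad z<\omega_1.
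\end{equation}
By Lemma~\ref{basic}(ii) and (iii), $F_z/G$ is constant on each eigenspace.
So the left-hand side of \eqref{cauchy} does not depend on the choice of $v_1,\dots,v_m$.
For $(i,j)=(1,m)$, its expansion in powers of $1/z$ determines all moments of $\theta$ on $[\omega_1,\omega_m]$.
Hence $\theta$ does not depend on this choice either.

\smallskip
\emph{Step 4: recovery of the norms.}
Let $s>0$ now be arbitrary.
By \eqref{ident}, every $\xi^{1-\theta}(t)$ lies in the dual unit ball of $\bar G$. Thus $\bar G(s)\ge N_\theta(s)$.
By Step 3, we may replace any $v_i$ with $-v_i$ without changing $\theta$.
Hence $G(\sum_i\pm\xi_iv_i)=1$ for all choices of signs and all $\xi$ in the closure of $\xi^\theta(T)$.
By convexity, $\bar G\le1$ on each box $\prod_i[-\xi_i,\xi_i]$.
Lemma~\ref{holder}(ii) places $s/N_\theta(s)$ in such a box, so $\bar G(s)=N_\theta(s)$.

The $v_i$ were arbitrary, so the formula for $G$ in \eqref{form} holds with $\nu_i=G|_{E_i}$ whenever all $P_ix$ are nonzero.
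By continuity it holds everywhere.
The formula for $F$ follows from the sufficiency proved above and Lemma~\ref{basic}(ii).

Finally, in any representation \eqref{form} we have $\nu_i=G|_{E_i}$ and $\bar G=N_\theta$.
By Lemma~\ref{holder}(i), $\xi^\theta(t)$ then satisfies the optimality condition of Step 1.
So $G$ determines $\xi^\theta$, and hence $\theta$.
\end{proof}

The first corollary shows how much of this family is lost if the tuning parameter, or the penalty, is not allowed to change.

\begin{cor}\label{tuning}
Let $d\ge3$ and suppose that \eqref{E} holds.\\
(i) The tuning parameter can be chosen independently of $y$ if and only if $\theta=1/q$ a.e.\\
(ii) $F$ is a multiple of $G$ if and only if $\theta=0$ a.e., that is, $G(x)=\max_i\nu_i(P_ix)$.
\end{cor}

\begin{proof}
(i) Take $v_i\in E_i$ with $\nu_i(v_i)=1$, and $r_i\in\partial\nu_i(v_i)$.
Put $x=\sum_i\xi_i^\theta(t)v_i$ and $r=\sum_i\xi_i^{1-\theta}(t)r_i$.
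By Lemma~\ref{holder}(i),
\[
G(x)=1,\quad F(x)=c\rho^\theta(t),\quad r\in\partial G(x),\quad\frac{c\,\omega_m}{\rho^{1-\theta}(t)}W^{-1}r\in\partial F(x).
\]
Hence both fitted vectors in \eqref{E} equal $x$ at $y=x+\lambda r$, where
\[
\lambda=c^q\omega_m\exp\Big\{\sum_j\int_{\omega_j}^{t_j}\frac{q\theta(\omega)-1}{\omega}\,\dd\omega\Big\}.
\]
No other tuning parameter works at this $y$, since all subgradients of $G$ at $x$ have dual norm one.
This $\lambda$ is independent of $t$ only if $\theta=1/q$ a.e.
Conversely, if $\theta=1/q$, then \eqref{lp} gives $W\partial(F^q)=c^q\omega_m\,\partial(G^q)$, so $\lambda=c^q\omega_m$ works for all $y$.

(ii) Necessity follows from \eqref{cauchy} with $z=0$ and $(i,j)=(1,m)$. Sufficiency follows from \eqref{lp}.
\end{proof}

\begin{rem}
For general ridge estimators, $q=2$ and $G^2$ is a quadratic form.
By \eqref{form}, it is invariant under a sign change on each $E_i$. Hence $G^2=\sum_i(\nu_i\circ P_i)^2$ and $\theta=1/2$.
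The tuning parameter can then be taken constant, and for $X$ of full column rank we return to \eqref{MTcond} with $K_2$ rescaled.
This explains why the new solutions do not appear in the linear theory.
\end{rem}

\begin{rem}
Under \eqref{E}, the common residual $e$ ranges over a neighbourhood of the origin in the $\Omega$-invariant space $V\oplus L^\perp$.
Hence the residual sums of squares $e^\top\Omega^{-1}e$ and $e^\top e$ also agree for all $y$ if and only if $\Omega$ is the identity on that space.
For $f=g=0$, this is the simultaneous equality considered by \cite{K68} and \cite{K80}.
\end{rem}

If $\Omega X=\omega X$ for a scalar $\omega$, then \eqref{E} holds trivially with $g=f$.
For a generic design, only ridge penalties admit anything else.

\begin{cor}\label{ridge}
Let $n\ge k\ge3$ and let $f$ be a norm on $\R^k$.\\
(i) If $f^2$ is not a quadratic form, then almost every $X$ has the following property: for all $\Omega$ and $g$, \eqref{E} implies that $\Omega X$ is a scalar multiple of $X$.\\
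(ii) If $f^2$ is a quadratic form, then for every $X$ of rank $k$, \eqref{E} holds for some $g$ and some $\Omega$ with $k$ distinct eigenvalues on $\MC(X)$.
\end{cor}

\begin{proof}
(i) The group $\mathcal G$ of linear isometries of $f$ is compact.
After a linear change of coordinates, which preserves null sets of designs, we may assume that it consists of orthogonal matrices.
For a subspace $U\subset\R^k$, let $R_U$ act as $I$ on $U$ and as $-I$ on $U^\perp$.

Suppose that $X$ has rank $k$ and that \eqref{E} holds with $m\ge2$.
By \eqref{form}, the reflection $I-2P_1$ preserves $F$.
The matrix $R$ defined by $XR=(I-2P_1)X$ is therefore an involution in $\mathcal G\setminus\{\pm I\}$, and $R^\top X^\top XR=X^\top X$.
Thus $R=R_U$ for a proper nonzero invariant subspace $U$ of $X^\top X$.

Let $X$ have independent standard normal entries.
Then $X^\top X$ has simple spectrum almost surely, and the span of any fixed subset of its ordered eigenvectors is uniformly distributed on a Grassmannian.
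If the conclusion of (i) fails, there is therefore $0<j<k$ such that a uniform $j$-dimensional subspace $U$ satisfies $R_U\in\mathcal G$ with positive probability.

For a unit vector $b$, the law of $R_Ub$ is invariant under orthogonal maps fixing $b$, and $\ip{b}{R_Ub}$ has a density.
This law is thus absolutely continuous on the sphere.
It follows that every orbit of $\mathcal G$ on the sphere has positive measure, so there are only countably many orbits.
The continuous function $f$ then takes countably many values on the connected sphere, and so it is constant there.
This makes $f^2$ a quadratic form, a contradiction.

(ii) Diagonalize $F^2$ in an orthonormal basis of $\MC(X)$.
Choose $\Omega$ with these basis vectors as eigenvectors for distinct eigenvalues, and use \eqref{form} with $\theta=1/2$.
\end{proof}

By Remark~\ref{convexg}, part (i) remains true if the ordinary least squares estimator may use any finite convex penalty.

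Finally, suppose that the eigenspaces are known but the eigenvalues are not, as in orthogonal variance component models.
The next corollary identifies the ordinary least squares paths that are generalized least squares paths for every value of the unknown parameters.

\begin{cor}\label{vc}
Let $V=E_1\oplus\dots\oplus E_m$ be an orthogonal decomposition into $m\ge3$ nonzero subspaces, and let $G$ be a norm on $V$.
Then $\sum_i\omega_iP_i\in\MR(G)$ for all positive $\omega_1,\dots,\omega_m$ if and only if $G$ is the $\ell_p$-sum of its restrictions to the $E_i$ for some $p\in[1,\infty]$.
\end{cor}

\begin{proof}
For an $\ell_p$-sum of norms $\nu_i$, the $\ell_p$-sum of the norms $\omega_i^{-1/p}\nu_i$ is a partner by Lemma~\ref{basic}(i).

Conversely, fix $\omega_1<\omega_m$ and let the other eigenvalues vary subject to $\omega_1<\omega_2<\dots<\omega_m$.
Apply Lemma~\ref{basic}(ii) and (iii) to $E_i\oplus E_j$.
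The left-hand side of \eqref{cauchy} equals $\psi_{ij}((\omega_j-z)/(\omega_i-z))$ for a function $\psi_{ij}$ that does not depend on the eigenvalues.
The pair $(1,m)$ shows that $\theta$ does not depend on the intermediate eigenvalues.
For the pair $(1,2)$, letting $z\to-\infty$ gives
\[
\frac1{\omega_2-\omega_1}\int_{\omega_1}^{\omega_2}\theta(\omega)\,\dd\omega=\lim_{\tau\downarrow0}\frac{\psi_{12}(1+\tau)}{\tau}.
\]
The right-hand side does not depend on $\omega_2\in(\omega_1,\omega_m)$.
Hence $\theta$ is constant a.e., and \eqref{lp} applies.
\end{proof}

\section{Examples}\label{sec:5}
We give two lasso examples, with $q=1$, which can be checked by hand.

\begin{exam}[example for Theorem~\ref{thm2}]
Let
\[
X=\begin{pmatrix}0&0&1&-1\\1&-1&0&0\\1&1&\frac12&\frac12\end{pmatrix},\qquad
\Omega=\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\end{pmatrix},
\]
with $f(b)=|b_1|+|b_2|+2|b_3|+2|b_4|$ and $g(b)=\sum_j|b_j|$.
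No column of $X$ is an eigenvector of $\Omega$.
Comparing the vertices of the unit balls gives
\begin{align*}
F(x)&=\max\big\{2|x_1|+|x_2|,\ \tfrac32|x_1|+|x_3|\big\},\\
G(x)&=\max\big\{|x_1|+|x_2|,\ \tfrac12|x_1|+|x_3|\big\}.
\end{align*}
Let $\theta=1$ on $(1,2)$ and $\theta=0$ on $(2,3)$.
Then $\xi^{1-\theta}(t)=((t_2-1)/2,\,t_2-2,\,3-t_2)$ and $\rho^{1-\theta}(t)=t_2/2$.
Hence $F=M_\theta$ and $G=N_\theta$, and the two lasso paths coincide for every $y$.
Indeed, the two maxima switch branches at the same points, and
\[
\Omega(2,1,0)^\top=2\,(1,1,0)^\top,\qquad\Omega(\tfrac32,0,1)^\top=3\,(\tfrac12,0,1)^\top.
\]
At $y=(3,3,0)^\top$ the common fitted vector is $(1,1,0)^\top$, and necessarily $\lambda=2$.
At $y=(\frac52,0,4)^\top$ it is $(1,0,1)^\top$, and necessarily $\lambda=3$.
\end{exam}

\begin{exam}[the assumption $d\ge3$ is needed]
Let
\[
X=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\Omega=\begin{pmatrix}5&-3\\-3&9\end{pmatrix},
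\]
with $f(b)=3|b_1|+4|b_2|$ and $g(b)=|b_1|+|b_2|$.
Then $F(x)=3|x_1-x_2|+4|x_2|$ and $G(x)=|x_1-x_2|+|x_2|$.
Their gradients are related by
\[
\Omega(3,1)^\top=12\,(1,0)^\top,\qquad\Omega(3,-7)^\top=36\,(1,-2)^\top,
\]
so \eqref{E} holds.
The unit ball of $G$ has vertices $\pm(1,0)^\top$ and $\pm(1,1)^\top$, and no orthogonal reflection in a line preserves it.
Hence $G$ is not of the form \eqref{form}.
\end{exam}

\section{Concluding remarks}\label{sec:6}
We have determined, for all designs and all seminorm penalties, when penalized generalized and ordinary least squares have the same regularization path.
With at least three penalized dimensions, the freedom created by data-dependent tuning is exactly one function on the spectral interval of the covariance matrix.
Two cases are not treated here.
One is a singular $\Omega$.
The other is a pair of convex penalties neither of which is a function of a seminorm, where the separation of variables in the proof of Theorem~\ref{thm2} is not available.

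\end{document}
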